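# Deciding Robust Feasibility of Stationary Passive Gas Networks Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of robust feasibility for passive gas networks whose pressure loss coefficients vary in a box. The problem is complete for the universal theory of the reals, and hence as hard as containment between arbitrary semialgebraic sets. This holds for planar networks. It also holds for networks with one entry and one exit in which all certain pipes are identical. If operator decisions alternate with the uncertainty, complete problems for every level of the real polynomial hierarchy arise.

The main tool is a passive network of polynomial size that evaluates a given arithmetic circuit with doubly exponentially small error. It further shows that a single uncertain pipe makes robust feasibility coNP-hard, and that the worst-case range of squared pressures is NP-hard to approximate within any constant factor.

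Lastly, two algorithms are given. Robust feasibility is decided in polynomial time for every fixed number of cycles, and the problem without uncertainty is shown to be polynomial-time equivalent to PosSLP.

## 1. Introduction

This paper concerns the question whether a passive gas network can serve a given demand for all pressure loss coefficients $\phi$ in a box $\mathcal U$. With flows $q$ that meet the demand and squared pressures $\pi$, the question reads

$$\forall \phi\in\mathcal U\ \ \exists (q,\pi):\qquad \pi_u-\pi_v=\phi_a q_a|q_a|\ \text{ for all pipes } a=(u,v),\qquad \underline\pi\le\pi\le\overline\pi. \tag{1.1}$$

Aßmann, Liers, Stingl and Vera [4] treat (1.1) as a set containment problem. They decide it by linear programming on trees and develop two sum of squares hierarchies for other networks. On their single-cycle instances, level two or three usually sufficed when a decision was reached. They ask how the relation between subsets of $\mathcal U$ and flow directions, which is polyhedral for one cycle, extends to meshed networks. They also name a nonempty first stage as a further goal.

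There is reason to hope that (1.1) is much easier than general polynomial optimization. Every scenario has a unique flow, which solves a convex problem. The coefficients vary independently, and there are no valves or compressors. For a linear pressure loss law, each potential difference is a fractional linear, hence monotone, function of each single coefficient. Testing the vertices of $\mathcal U$ then suffices, so the linear problem is in coNP and is easy for few uncertain pipes.

Our contribution is to show that this hope fails for gas, and to locate the problem exactly.

| Problem | Complexity | Theorem |
|---|---|---|
| robust feasibility, even on planar networks | $\forall\mathbb R$-complete | 5.1 |
| $k$ alternating stages | $\Sigma_k\mathbb R$- or $\Pi_k\mathbb R$-complete | 5.1 |
| one uncertain pipe, one entry, one exit | coNP-hard | 5.2 |
| worst-case range of $\pi$ within a constant factor | NP-hard | 5.4 |
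| fixed number of cycles | polynomial time | 6.1 |
| no uncertain pipe | equivalent to PosSLP | 6.3 |

Thus the gas application is as hard as the general polynomial problem with unique second-stage solution considered in [4]. Unless $\mathrm{NP}=\exists\mathbb R$, robust infeasibility has no certificates that can be checked in polynomial time. Regarding flow directions, a flow can reverse exponentially often while one coefficient increases (Corollary 5.3).

Two obstacles distinguish (1.1) from the usual targets of such reductions. First, a scenario is bad as soon as *one* bound fails, so pressure bounds cannot be used to impose a system of equations. Second, every part of a passive network acts back on every other part. The flow itself must therefore carry out the computation, and do so with doubly exponential accuracy. We exploit that a pipe with tiny flow $q$ loses only order $q^2$ in potential. Such a pipe squares its input and also suppresses the feedback.

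The closest complexity results concern uncertain demands. Feasibility of a booking is decidable in polynomial time on a cycle [11] and is coNP-hard in general [17]. We know of no earlier hardness result for (1.1). The real hierarchy appears in robust linear programming with decision-dependent uncertainty [13], and $\forall\mathbb R$ appears for feedforward neural networks with interval weights [19].

Scellier and Mishra [15] approximate neural networks by layered circuits of resistors, ideal diodes and amplifiers. Like them, and like Gremban [10], we obtain negative weights by doubling nodes. They control feedback by geometrically decreasing conductances, which gives only singly exponential accuracy for numbers of polynomial length. Computing with doubly exponentially small signals is a known device in other settings [9, 16].

The paper is organized as follows. Section 2 fixes the setting. Sections 3 and 4 construct networks that evaluate polynomials. Section 5 derives the hardness results, Section 6 presents the algorithms, and Section 7 concludes.

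## 2. Problem Description and Setting

This section introduces the decision problems, a small example, and the results taken from the literature. Throughout, $f(q)=q|q|$, and $\|\cdot\|$ is the maximum norm. A rational number $c\in(1,2]$ is fixed; it may be arbitrarily close to $1$.

### 2.1. The Passive Gas Network Problem with Several Stages

A network is a connected digraph $(V,A)$ with $m$ arcs, called pipes, a balanced demand $b\in\mathbb Q^V$, and coefficients $\phi_a>0$. A *state* consists of a flow $q$ with net outflow $b_v$ at each node $v$, and potentials $\pi$ with

$$\pi_u-\pi_v=\phi_a f(q_a)\qquad\text{for all } a=(u,v)\in A. \tag{2.1}$$

A state always exists. Its flow is the unique minimizer of $E(q)=\frac13\sum_a\phi_a|q_a|^3$ among all flows meeting the demand, and $\pi$ is unique up to an additive constant [7]. Hence the pressure bounds can be met if and only if

$$\pi_u-\pi_v\le\overline\pi_u-\underline\pi_v\qquad\text{for all } u,v\in V. \tag{2.2}$$

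In this case $\phi$ is *feasible*.

The set $\mathcal U=\prod_a[\underline\phi_a,\overline\phi_a]$ is a rational box with $0<\underline\phi_a\le\overline\phi_a$. A pipe is *certain* if its interval is a point, and *uncertain* otherwise. A partition of the pipes into $k$ blocks gives $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_k$ and the question

$$Q_1\phi^1\in\mathcal U_1\ \cdots\ Q_k\phi^k\in\mathcal U_k:\quad \phi\text{ is feasible},$$

where the quantifiers alternate. We call this problem $\Sigma_k$-GAS if $Q_1=\exists$, and $\Pi_k$-GAS if $Q_1=\forall$. Existential blocks model resistances chosen by the operator, for example through pipe sizing. Problem (1.1) is $\Pi_1$-GAS, and a nonempty first stage gives $\Sigma_2$-GAS.

**Lemma 2.1.** *For distinct nodes $o^+,o^-$, one can compute pressure bounds such that $\phi\in\mathcal U$ is feasible if and only if $\pi_{o^+}\ge\pi_{o^-}$.*

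*Proof.* The flow of a state is acyclic, so $M=(\sum_v|b_v|)^2\sum_a\overline\phi_a$ bounds all potential differences. Take the bounds $[M,2M]$ at $o^+$, $[0,M]$ at $o^-$, and $[0,2M]$ elsewhere. The right-hand side of (2.2) is $0$ for $(u,v)=(o^-,o^+)$ and at least $M$ otherwise. ∎

### 2.2. Introductory Example: A Resistor Made of Two Pipes

An *element* is a network with its own balanced demand and two terminals. Its *characteristic* $R(i)$ is the potential difference between the terminals when an additional flow $i$ is sent from the first to the second. Inside a larger network, it acts like an arc with the law $R$.

Characteristics add in series, and their inverses add in parallel. Scaling all coefficients scales $R$, and exchanging the terminals gives $-R(-i)$.

Take pipes $(u,w)$ and $(u',w)$ with coefficients $\alpha^2$ and $\beta^2$, where $\alpha,\beta>0$. Supply $1/\alpha$ at $u$ and $1/\beta$ at $u'$, and withdraw the sum at $w$. For the terminals $u,u'$ and $-1/\alpha\le i\le1/\beta$,

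$$R(i)=(1+\alpha i)^2-(1-\beta i)^2=2(\alpha+\beta)\Big(i+\frac{\alpha-\beta}{2}\,i^2\Big).$$

After scaling, this gives $R(i)=i+\nu i^2$ near zero for any rational $\nu$. The choice $\alpha=\beta=1$ gives the *unit resistor*, with $R(i)=i$ on $[-1,1]$.

### 2.3. Complexity over the Reals

The class $\Sigma_k\mathbb R$ (resp. $\Pi_k\mathbb R$) consists of the problems that reduce in polynomial time to the truth of sentences over the reals with $k$ alternating quantifier blocks, the first being existential (resp. universal). One writes $\exists\mathbb R=\Sigma_1\mathbb R$ and $\forall\mathbb R=\Pi_1\mathbb R$.

An *arithmetic circuit* has gates $+,-,\times$, and its inputs are variables and the constant $1$. PosSLP asks whether a circuit without variables computes a positive integer. The following facts are used.

* **(F1)** For fixed $k$, a nonzero real number that is the only solution of a formula of length $\ell$ with $k$ quantifier blocks has absolute value at least $2^{-2^{\mathrm{poly}(\ell)}}$. This follows from quantifier elimination with bit size bounds [5, Chapter 14] and Cauchy's root bound.
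* **(F2)** Sentences with a fixed number of real variables are decidable in polynomial time [5, Chapter 14].
* **(F3)** Deciding sentences with $k$ blocks remains complete for $\Sigma_k\mathbb R$ (resp. $\Pi_k\mathbb R$) if all variables range over $[-1,1]$ and the matrix is built from non-strict inequalities by $\wedge$ and $\vee$ [14, Corollary 1.3]. The strict and non-strict versions of this statement are exchanged by negation.
* **(F4)** A problem with binary input that is decidable with polynomially many exact arithmetic operations and comparisons, using only rational constants, lies in $\mathrm P^{\mathrm{PosSLP}}$ [2].

Let $p$ be a polynomial on $[0,1]^n$ whose variables are split into $k$ quantified blocks. Define $\operatorname{val}(p)$ by reading $\exists$ as $\max$ and $\forall$ as $\min$. The next lemma provides a gap on both sides of zero. Its squaring chain is a variant of one in [14].

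**Lemma 2.2.** *For every language in $\Sigma_k\mathbb R$ (resp. $\Pi_k\mathbb R$), an instance can be mapped in polynomial time to a rational polynomial $p$ of degree at most four, with the corresponding prefix, and an integer $\kappa$ in unary such that $\operatorname{val}(p)>2^{-2^\kappa}$ for yes-instances and $\operatorname{val}(p)<-2^{-2^\kappa}$ for no-instances.*

*Proof.* Complementing the language exchanges the quantifiers and replaces $p$ by $-p$. We may thus assume that the last block is existential.

Write the matrix in (F3) as $g\ge0$, where $g$ is a term in $+,-,\times,\min,\max$. Add one variable per subterm to the last block, and restrict the variable of $g$ to be nonnegative. Express $z=\max(a,a')$ by $z=a+s=a'+s'$ and $ss'=0$ with $s,s'\ge0$, and treat $\min$ likewise. All variables can be confined to intervals of polynomial encoding length, which we rescale to $[0,1]$.

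Let $p_0$ be the sum of the squares of the resulting quadratic equations. Then $\operatorname{val}(-p_0)=0$ for yes-instances. For no-instances, $\operatorname{val}(-p_0)$ is negative and hence at most $-2^{-2^{\mathrm{poly}}}$ by (F1).

Now add $y_1,\dots,y_T\in[0,\frac14]$ to the last block. Put $y_0=\frac14$, $e_i=y_i-y_{i-1}^2$, and $p_1=y_T^2-4\sum_ie_i^2$. With $y_i^*=4^{-2^i}$, we have $|y_i-y_i^*|\le|e_i|+\frac12|y_{i-1}-y_{i-1}^*|$. The Cauchy–Schwarz inequality gives $y_T^2\le2(y_T^*)^2+\frac83\sum_ie_i^2$. Therefore

$$(y_T^*)^2\le\max p_1\le2(y_T^*)^2 .$$

Since $\operatorname{val}(p_1-p_0)=\max p_1+\operatorname{val}(-p_0)$, the polynomial $p=p_1-p_0$ works for polynomially large $T$ and $\kappa$, after rescaling $y$. ∎

## 3. Evaluating Arithmetic Circuits with One Entry and One Exit

The networks of this section have one entry $s$, one exit $t$, and zero demand elsewhere. For the analysis we prescribe $\pi_s=2$ and $\pi_t=-2$. If the resulting flow has value $F>0$, then $(q/F,\pi/F^2)$ is the state for unit demand.

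### 3.1. Linking Two Nodes

A *link of strength $w>0$* between nodes $u,u'$ has two new nodes $h,l$ and six pipes. The pipes $(s,h)$ and $(l,t)$ have coefficient $(8w)^{-2}$. The pipes $(h,u),(h,u'),(u,l),(u',l)$ have coefficient $(4w)^{-2}$.

**Lemma 3.1.** *There are a constant $\rho\in(0,1)$ and a continuous odd function $J$ on $[-\rho,\rho]^2$ with*

$$|J(\alpha,\beta)-(\beta-3\alpha)|\le\max(|\alpha|,|\beta|)^2 \tag{3.1}$$

*such that the following holds. If $\pi_u=\alpha$ and $\pi_{u'}=\beta$ lie in $[-\rho,\rho]$, then for suitable $\pi_h,\pi_l\in[-2,2]$ flow is conserved at $h$ and $l$. The link then draws between $7w$ and $9w$ from $s$, and it delivers the net flows $wJ(\alpha,\beta)$ to $u$ and $wJ(\beta,\alpha)$ to $u'$.*

*Proof.* Conservation at $h$ reads $2\sqrt{2-\pi_h}=\sqrt{\pi_h-\alpha}+\sqrt{\pi_h-\beta}$. The implicit function theorem gives a symmetric analytic solution $H(\alpha,\beta)=1+(\alpha+\beta)/4+\dots$ near the origin. Conservation at $l$ holds for $\pi_l=-H(-\alpha,-\beta)$. Hence

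$$J(\alpha,\beta)=4\sqrt{H(\alpha,\beta)-\alpha}-4\sqrt{H(-\alpha,-\beta)+\alpha}.$$

This function is analytic and odd with linear part $\beta-3\alpha$, so the remainder has order three. All claims follow for small $\rho$. ∎

### 3.2. Layered Networks with Negligible Feedback

A *cell* $k$ is a pipe $(k^+,k^-)$ with coefficient $\phi_k\in[1,2]$ and flow $q_k$. The cells are arranged in layers $0,\dots,L$. Layer $0$ consists of one cell $0$ with $\phi_0=2$. It is fed by pipes $(s,0^+)$ and $(0^-,t)$ with coefficient $2/\varepsilon^2$.

Let rational matrices $W_1,\dots,W_L$ be given. For $k$ in layer $\ell$ and $j$ in layer $\ell-1$, put $w_{kj}=w_{jk}=(W_\ell)_{kj}$. All other weights are zero. If $w_{kj}>0$, link $k^+$ to $j^+$ and $k^-$ to $j^-$. If $w_{kj}<0$, link $k^+$ to $j^-$ and $k^-$ to $j^+$. Both links have strength $|w_{kj}|$. Assume

$$K\ge\max\Big\{11,\ 1/\rho,\ 5\max_k\sum_j|w_{kj}|\Big\},\qquad 0<\varepsilon\le K^{-5}.$$

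The next lemma shows that each layer is determined by the previous one up to a small *relative* error, however small the signals are. Superscripts denote restrictions to a layer.

**Lemma 3.2.** *The state satisfies $\pi_{k^\pm}=\pm v_k$ with $v_k=\frac12\phi_kf(q_k)$. Moreover, $\|v\|\le\varepsilon$, $|q_0/\varepsilon-1|\le K^4\varepsilon$, and*

$$\|q^\ell-W_\ell v^{\ell-1}\|\le K^3\|v^{\ell-1}\|^2\qquad(\ell=1,\dots,L). \tag{3.2}$$

*Proof.* For any $v$ with $\|v\|\le\varepsilon$, put $\pi_{k^\pm}=\pm v_k$ and choose the inner potentials of the links by Lemma 3.1. The net flow reaching $k^+$ from outside its cell is

$$q_k(v)=\sum_j|w_{kj}|\,J\big(v_k,\operatorname{sgn}(w_{kj})v_j\big)+[k=0]\,\varepsilon\sqrt{1-v_0/2}.$$

Since $J$ is odd, the same amount leaves $k^-$. Thus every fixed point of $v\mapsto\big(\frac12\phi_kf(q_k(v))\big)_k$ gives a state.

By (3.1), $|J(\alpha,\beta)|\le5\max(|\alpha|,|\beta|)$, so $|q_k(v)|\le2K\varepsilon$. The image of $v$ therefore has norm at most $4K^2\varepsilon^2\le\varepsilon$. Brouwer's theorem gives a fixed point, and by uniqueness this is the state. It satisfies $|q_0-\varepsilon|\le(K+1)\,4K^2\varepsilon^2\le K^4\varepsilon^2$.

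Put $m_\ell=\|v^\ell\|$, $m_{L+1}=0$, and $M_\ell=\max(m_{\ell-1},m_\ell,m_{\ell+1})$. For $\ell\ge1$ we have $\|q^\ell\|\le KM_\ell$, and so

$$m_\ell\le K^2M_\ell^2\le M_\ell/2 .$$

If $m_{\ell+1}\le m_\ell$, this forces $M_\ell=m_{\ell-1}$. Downward induction on $\ell$ yields

$$m_{\ell+1}\le m_\ell\le K^2m_{\ell-1}^2\le m_{\ell-1}.$$

Let $k$ lie in layer $\ell\ge1$. A term of $q_k(v)$ with $j$ in layer $\ell-1$ differs from $w_{kj}v_j$ by at most $|w_{kj}|(3m_\ell+m_{\ell-1}^2)$. A term with $j$ in layer $\ell+1$ has absolute value at most $5|w_{kj}|m_\ell$. Both bounds are at most $5|w_{kj}|K^2m_{\ell-1}^2$, and summation gives (3.2). ∎

### 3.3. From Layers to Circuits

A *scheme of depth $D$* for a polynomial $P$ consists of rational polynomial maps $G_1,\dots,G_D$ of degree at most two. For all $x\in[0,1]^n$, the vectors $g^0=x$ and $g^r=G_r(g^{r-1})$ must satisfy $\|g^r\|\le1$ and $g^D=P(x)$. The *size* of the scheme is the largest of $D$, the dimensions, a common denominator of the coefficients, and the absolute values of the corresponding numerators.

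For a vector $g$, let $\psi$ range over the linear forms $0$, $\pm g_a$ and $g_a+g_b$ with $a\le b$. With $Y(\psi)=(3+\psi)^2$,

$$1=\frac{Y(0)}9,\qquad g_a=\frac{Y(g_a)-Y(-g_a)}{12},\qquad g_ag_b=\frac{Y(g_a+g_b)-Y(g_a)-Y(g_b)+Y(0)}2 .$$

Put $\phi_j=1+(c-1)x_j$ for $j=1,\dots,n$, and define

$$y^0=(1,\phi_1/2,\dots,\phi_n/2),\qquad y^r=\big((3+\psi(g^{r-1}))^2\big)_\psi\quad(r=1,\dots,D).$$

By the identities above, every affine function of $g^r$ is linear in $y^r$. For $r=0$ this is immediate. So there are rational matrices $V_r$, independent of $x$, with

$$V_ry^{r-1}=\big(3+\psi(g^{r-1})\big)_\psi\quad(r\le D),\qquad V_{D+1}y^D=P(x).$$

Given $T\ge0$, build the following layered network.

* Layers $1,\dots,T$ have one cell each, with coefficient $2$ and incoming weight $1$.
* Layer $T+1$ has $n+1$ cells with coefficients $2,\phi_1,\dots,\phi_n$, each with incoming weight $1$. The last $n$ of them are the uncertain pipes.
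* For $r=1,\dots,D$, layer $T+1+r$ has cells with coefficient $2$ and the weight matrix $V_r$.
* The last layer has one cell $o$ with coefficient $1$ and the weight matrix $V_{D+1}$.

The integer $K$, and all numerators and denominators of weights, can be bounded by a polynomial in the size of the scheme, independently of $T$ and $\varepsilon$.

**Proposition 3.3.** *Let $\lambda$ be the value $v_k$ of the cell in layer $T$, and suppose that $\delta:=K^{2D+5}(2\varepsilon)^{2^{T+1}}\le1$. Then $\lambda>0$, and for all $x\in[0,1]^n$,*

$$\big|q_o/\lambda^{2^{D+1}}-P(x)\big|\le\delta .$$

*Proof.* Lemma 3.2 gives $0<v^0\le2\varepsilon^2$ and $0<v^\ell\le2(v^{\ell-1})^2$ for $1\le\ell\le T$. Hence $0<\lambda\le(2\varepsilon)^{2^{T+1}}$.

Put $\lambda_r=\lambda^{2^{r+1}}$ and $e_r=\|v^{T+1+r}/\lambda_r-y^r\|$. We show $e_r\le K^{2r+4}\lambda$ for $0\le r\le D$. In layer $T+1$, (3.2) gives $|q_k/\lambda-1|\le K^3\lambda$, so $e_0\le3K^3\lambda$.

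Let $1\le r\le D+1$, and assume the bound for $r-1$. Then $e_{r-1}\le1$ and $\|v^{T+r}\|\le26\lambda_{r-1}$. Using (3.2), $\lambda_{r-1}\le\lambda^2$ and $\lambda\le11^{-5}$, we obtain

$$\|q^{T+1+r}/\lambda_{r-1}-V_ry^{r-1}\|\le\tfrac K5e_{r-1}+676K^3\lambda_{r-1}\le K^{2r+3}\lambda\le\delta .$$

For $r=D+1$ this is the assertion. For $r\le D$, the entries of $V_ry^{r-1}$ lie in $[1,5]$. The flows in this layer are therefore nonnegative, and $f$ squares them. It follows that $e_r\le11K^{2r+3}\lambda\le K^{2r+4}\lambda$. ∎

**Theorem 3.4.** *Given an arithmetic circuit for $P\in\mathbb Z[x_1,\dots,x_n]$ and $\kappa\ge0$ in unary, one can construct in polynomial time a network with one entry, one exit, unit demand, $n$ uncertain pipes, and coefficient $1$ on all other pipes, which contains a pipe $(o^+,o^-)$ with the following property. If the uncertain coefficients are $1+(c-1)x_j$ with $x\in[0,1]^n$, its flow is*

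$$\eta(x)\big(P(x)+e(x)\big),\qquad\text{where }\eta(x)>0\text{ and }|e(x)|\le2^{-2^\kappa}.$$

*Proof.* Represent each value in the circuit by a pair $(a,d)$ standing for $a/d$, with $d=1$ for inputs. Use $(aa',dd')$ for a product and $\big((ad'\pm a'd)/2,\ dd'/2\big)$ for a sum or difference. All entries stay in $[-1,1]$. The denominator of the $j$-th gate is a constant of size at least $2^{1-2^j}$.

Appending one pair per step, and finally selecting the last numerator, gives a scheme of polynomial size for $\beta P$. Here $\beta\ge2^{-2^S}$ is a constant and $S$ is the number of gates. Apply Proposition 3.3 with $\varepsilon=K^{-5}$ and a polynomially large $T$ such that $\delta\le\beta\,2^{-2^\kappa}$. Then rescale to unit demand.

Every certain coefficient is a fraction $a/d$ of polynomially bounded integers. Replace its pipe by $d$ parallel paths of $ad$ unit pipes each. These have the joint coefficient $ad/d^2=a/d$. ∎

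## 4. Evaluating Quartic Polynomials on Planar Networks

The links of Section 3 cross each other. For quartic polynomials, this section gives a different construction without crossings. A mirror symmetry cancels all terms of order below four in the output, and the quartic term is prescribed by linear algebra.

### 4.1. Two Series-Parallel Elements

A *source* is an element that delivers a flow $I(v)$ out of its first terminal, and back into the second, when the potential difference between them is $v$.

**Lemma 4.1.** *The following series-parallel elements can be constructed in polynomial time.*

1. *For rational $|\nu|<5/128$, an element with $R_\nu(i)=i-i^3/16+\nu i^4+O(|i|^5)$ near zero, uniformly in $\nu$.*
2. *For $T$ in unary, a source with $0<I(0)\le2^{-2^T}$ and $|I(v)-I(0)|\le|v|$ for $|v|\le\frac12$.*

*Proof.* 1. Put the elements $i$ and $i+i^2$ of Section 2.2 in parallel. The characteristic is

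$$1+i-\sqrt{1+i}=\tfrac12i+\tfrac18i^2-\tfrac1{16}i^3+\tfrac5{128}i^4+O(|i|^5).$$

Adding $\frac12i-\frac18i^2$ in series gives $\nu=5/128$. Exchanging the terminals gives $\nu=-5/128$. Scaled copies of these two elements in series give all rational convex combinations.

2. A unit resistor with additional demands $\pm\frac12$ at its terminals has $I(v)=\frac12-v$. Suppose a source with continuous nonincreasing $I$ and $0<I(0)\le\frac12$ is given. Put a unit pipe in parallel, and then a unit resistor in series. The potential difference $w$ across the pipe and the new delivered flow $\tilde I$ satisfy

$$\tilde I(v)=w-v=I(w)-f^{-1}(w).$$

The function $I(w)-f^{-1}(w)-w$ is strictly decreasing. It exceeds $\frac12$ at $w=-\frac12$ and is below $-\frac12$ at $w=\frac12$. For $|v|\le\frac12$ there is thus a unique solution with $|w|\le\frac12$, and it increases with $v$. In particular, the resistor stays in its linear range.

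Consequently, $\tilde I(v)$ is nonincreasing and $\tilde I(v)+v$ is nondecreasing, so $|\tilde I(v)-\tilde I(0)|\le|v|$. At $v=0$ we have $w>0$ and $\sqrt w\le I(0)$. Hence $0<\tilde I(0)\le I(0)^2$. Repeat this step $T$ times. ∎

### 4.2. A Planar Graph That Spans All Quartic Forms

Let $N=\binom{n+4}4$, and let $\mu_0,\dots,\mu_n$ be the reciprocals of the first $n+1$ primes. For $\gamma>0$, define a graph $H$ with linear conductances $g_e$. Its nodes are $o^-$, $o^+$, and the pairs $(t,r)$ with $0\le t\le N$ and $0\le r\le n$. Its edges are as follows.

* The path $o^-,(0,0),\dots,(0,n),o^+$ has unit conductances.
* For $t\ge1$, node $(t,r)$ is joined to $(t-1,r)$ with conductance $\gamma^t\mu_r$, and to $(t-1,r-1)$ with conductance $\gamma^t(1-\mu_r)$. Here $(t-1,-1)$ means $o^-$.

Orient the edges arbitrarily, and consider two linear electrical problems on $H$. In the first, $o^\pm$ have potential $0$ and $(0,r)$ has potential $z_r/2$. The current on $e$ is then a linear form $\ell_e(z)$. In the second, only $h(o^-)=0$ and $h(o^+)=n+2$ are prescribed. Let $d_e$ be the drop of the resulting potential $h$ along $e$.

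Let $e_t$ be the edge between $(t-1,n)$ and $(t,n)$.

**Lemma 4.2.** *In time polynomial in $n$, one can find a rational $\gamma>0$ such that the forms $d_{e_t}\ell_{e_t}(z)^4$, $t=1,\dots,N$, are a basis of the quartic forms in $z_0,\dots,z_n$.*

*Proof.* Divide the conservation equations in row $t$ by $\gamma^t$. Both linear systems are then nonsingular at $\gamma=0$. In this limit, the potentials in row $t$ arise from those in row $t-1$ by the lower bidiagonal matrix $B$ with $B_{rr}=\mu_r$ and $B_{r,r-1}=1-\mu_r$.

In the second problem, row $0$ tends to $(1,\dots,n+1)$. The matrix $B$ preserves positive, strictly increasing vectors. Hence each $d_{e_t}$ has a nonzero limit.

In the first problem, the drop along $e_t$ tends, up to sign, to

$$\tfrac12\big((\mathrm{Id}-B)B^{t-1}z\big)_n=\sum_r\mu_r^{t-1}y_r(z),$$

where the linear forms $y_r$ come from the spectral decomposition of $B$. They form a basis, because $\mathrm{Id}-B$ is invertible and the nonzero subdiagonal makes $z_n,(Bz)_n,\dots,(B^nz)_n$ independent.

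The fourth power of this drop is $\sum_{|\alpha|=4}\binom4\alpha(\mu^\alpha)^{t-1}y^\alpha$. The $N$ numbers $\mu^\alpha$ are distinct by unique factorization. By Vandermonde's determinant, these fourth powers form a basis.

The coefficient determinant of the forms in the lemma is therefore nonzero for all small $\gamma>0$. By Cramer's rule, it is a rational function of $\gamma$ of polynomial degree without positive poles. Testing polynomially many of the values $1,\frac12,\frac13,\dots$ finds a suitable $\gamma$. ∎

### 4.3. Assembling the Network

**Theorem 4.3.** *Given a rational polynomial $p(x_1,\dots,x_n)$ of degree at most four and $\kappa$ in unary, one can construct in polynomial time a planar network with $n$ uncertain pipes and nodes $o^\pm$ with the following property. If the uncertain coefficients are $\phi_j=1+(c-1)x_j$ with $x\in[0,1]^n$, then*

$$\pi_{o^+}-\pi_{o^-}=\eta\,\big(p(x)+e(x)\big),\qquad\text{where }\eta>0\text{ and }|e(x)|\le2^{-2^\kappa}.$$

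*Proof.* Let $P$ be the quartic form with $P(1,\phi_1,\dots,\phi_n)=p(x)$. By Lemma 4.2, we can compute rationals $\beta>0$ and $|\nu_e|<5/128$ with

$$2\sum_{e\in H}\nu_ed_e\ell_e(z)^4=\beta P(z). \tag{4.1}$$

Draw $(t,r)$ at the point $(r,t)$, $o^-$ at $(-1,-1)$, and $o^+$ at $(n+1,-1)$. Add the mirror image $H'$ of $H$ in the line through $o^\pm$, sharing these two nodes. Replace each edge $e$ of $H$, and its mirror image $e'$, by an element with characteristic $R_{\nu_e}/g_e$.

For $r=0,\dots,n$, join $(0,r)$ to its mirror image by an *input*. It consists of a source from Lemma 4.1 in parallel with a pipe of coefficient $\phi_r$, where $\phi_0=1$. The resulting network is planar. All sources are identical, and we put $\varepsilon=I(0)$. Below, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ in the encoding length of $p$, independent of $T$ and $x$.

*The state.* Let $z_r$ be the potential difference across input $r$, and let $i_r$ be the flow it delivers. For $e\in H\cup H'$, let $i_e$ be the flow through the element, and write its drop as $i_e/g_e+w_e$.

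Given $(z,w)$, the linear network equations determine all these flows as linear functions of $(z,w)$ with coefficients $O(1)$. For $w=0$, symmetry gives $i_e=\ell_e(z)$ and $i_{e'}=-\ell_e(z)$. A fixed point of

$$z_r\mapsto\phi_rf\big(I(z_r)-i_r\big),\qquad w_e\mapsto\big(R_{\nu_e}(i_e)-i_e\big)/g_e$$

is a state. On the cube $\|(z,w)\|\le3\varepsilon^2$, these values are $\phi_r\varepsilon^2+O(\varepsilon^3)$ and $O(\varepsilon^6)$. For polynomially large $T$, the cube is thus mapped into itself. By Brouwer's theorem and uniqueness, the state satisfies

$$z_r=\phi_r\varepsilon^2+O(\varepsilon^3),\qquad i_e=\ell_e(z)+O(\varepsilon^6),\qquad i_{e'}=-\ell_e(z)+O(\varepsilon^6). \tag{4.2}$$

*The output.* Extend $h$ symmetrically to $H'$, so that $d_{e'}=d_e$. Then $(g_ed_e)_e$ is a flow from $o^+$ to $o^-$ of some value $\Theta>0$. Pairing it with the drops of $\pi$ gives

$$\Theta\,(\pi_{o^+}-\pi_{o^-})=\sum_{e\in H\cup H'}d_eR_{\nu_e}(i_e).$$

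The linear part $\sum_ed_ei_e$ vanishes exactly. Indeed, the flows $i_e$ and $i_r$ form a circulation, and $h$ is equal at both ends of every input. By (4.2), the cubic terms of $e$ and $e'$ cancel up to $O(\varepsilon^{10})$. By (4.1), the sum therefore equals

$$\beta P(z)+O(\varepsilon^{10})=\beta\varepsilon^8\big(p(x)+O(\varepsilon)\big).$$

Since $\varepsilon\le2^{-2^T}$, a polynomially large $T$ gives the claim. ∎

## 5. Hardness of Deciding Robustness

The two constructions are now applied. Completeness is shown first, followed by the case of one uncertain pipe and by approximation.

### 5.1. Completeness for the Real Polynomial Hierarchy

**Theorem 5.1.** *For every $k\ge1$, $\Sigma_k$-GAS is $\Sigma_k\mathbb R$-complete and $\Pi_k$-GAS is $\Pi_k\mathbb R$-complete. In particular, robust feasibility is $\forall\mathbb R$-complete. Hardness holds when all uncertain pipes have the interval $[1,c]$, in each of the following classes:*

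1. *planar networks;*
2. *networks with one entry, one exit, and coefficient $1$ on all certain pipes.*

*Proof.* Equation (2.1) is a Boolean combination of polynomial conditions. Feasibility of $\phi$ means that some state satisfies (2.2). By existence and uniqueness, it equally means that all states do. The variables $(q,\pi)$ can thus join the last block, whatever its quantifier. This proves membership.

For hardness, take $p$ and $\kappa$ from Lemma 2.2. Clearing denominators preserves the gap, so let $p$ have integer coefficients. Apply Theorem 4.3 or Theorem 3.4, followed by Lemma 2.1. The scenario belonging to $x$ is feasible if $p(x)>2^{-2^\kappa}$ and infeasible if $p(x)<-2^{-2^\kappa}$. Assign each uncertain pipe to the block of its variable. The quantified feasibility statement is then true if $\operatorname{val}(p)>2^{-2^\kappa}$ and false if $\operatorname{val}(p)<-2^{-2^\kappa}$. ∎

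### 5.2. A Single Uncertain Pipe

Theorem 3.4 allows polynomials of exponential degree, so one parameter can encode many choices. Let $C_r$ be the $r$-fold iterate of $2z^2-1$, which is the Chebyshev polynomial of degree $2^r$. Its extremal points split $[-1,1]$ into $2^r$ intervals of length at most $4/2^r$, and $C_r$ maps each of them onto $[-1,1]$. Chebyshev polynomials were used for the hardness of univariate circuit problems in [12].

**Theorem 5.2.** *Robust feasibility is coNP-hard for networks with one entry, one exit, one pipe with interval $[1,c]$, and coefficient $1$ on all other pipes.*

*Proof.* Take a 3-CNF formula with $N$ variables and $M$ clauses, each on distinct variables. Let $u$ be the multilinear polynomial that counts the violated clauses on $\{-1,1\}^N$. On $[-1,1]^N$ it is $\frac32M$-Lipschitz and attains its minimum at a vertex.

Choose the least $r$ with $2^r\ge24M$, and define a curve by $z_1=2x-1$ and $z_{j+1}=C_r(z_j)$ for $x\in[0,1]$. This curve comes within $4/2^r$ of every $a\in[-1,1]^N$. To see this, put $z_N=a_N$ and successively choose $z_j$ as a preimage of $z_{j+1}$ in the interval containing $a_j$.

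The polynomial $P(x)=4u(z(x))-2$ has a circuit of polynomial size. If the formula is unsatisfiable, then $P\ge2$ on $[0,1]$. Otherwise $P\le-1$ somewhere. Apply Theorem 3.4 with $\kappa=0$, and Lemma 2.1. ∎

The same tool gives two unconditional limits for the methods of [4]. The first concerns the splitting of $\mathcal U$ by flow directions. The second concerns the infeasibility hierarchy, which searches for a polynomial that is nonnegative on all feasible scenarios and has negative integral over the uncertain coefficients.

**Corollary 5.3.** *For each $r$ and each of the following statements, there is a network as in Theorem 5.2, of size polynomial in $r$, for which it holds.*

1. *The flow in one pipe changes direction at least $2^r$ times as the uncertain coefficient runs through $[1,c]$.*
2. *The network is robust infeasible, but every polynomial certifying this in the above sense has degree at least $2^{2^r}$.*

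*Proof.* Use Theorem 3.4 with $\kappa=0$. For the first statement, take $P(x)=C_r(2x-1)$.

For the second, take $P(x)=3\cdot2^{2^{r+1}}x-1$ and the bounds of Lemma 2.1. Then $x=0$ is infeasible, and all $x\ge a:=\frac12\,2^{-2^{r+1}}$ are feasible. Let $g(x)$ be a certificate of degree $d$. Its Legendre expansion gives $\max_{[0,1]}|g|\le(d+1)^2\int_0^1|g|$. Since $\int_0^1g<0$ and $g\ge0$ on $[a,1]$, we also have $\int_0^1|g|<2a\max_{[0,1]}|g|$. Hence $(d+1)^2>2^{2^{r+1}}$. ∎

### 5.3. Approximating the Worst-Case Pressure Range

The preceding reductions produce very small violations. Hardness does not depend on this. Let

$$\Gamma=\max_{\phi\in\mathcal U}\ \max_{u,v}\ (\pi_u-\pi_v).$$

If all nodes have the same bounds, then the demand $\theta b$ is robust feasible exactly if $\theta^2\Gamma\le\overline\pi-\underline\pi$. The next theorem therefore also applies to the largest robust feasible multiple of the demand.

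**Theorem 5.4.** *Approximating $\Gamma$ within any constant factor is NP-hard, even if all uncertain pipes have the interval $[1,c]$.*

*Proof.* By the PCP theorem [3], there is a rational $\gamma<1$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $\gamma$ of the clauses can be satisfied. Let $p$ be the multilinear extension to $[0,1]^n$ of the fraction of satisfied clauses. Fix $r$ with $\tau:=\gamma^{2^r}\le\frac12$, and put $P=p^{2^r}$. In the first case $\max P=1$, and in the second $0\le P\le\tau$.

The polynomial $P$ has a scheme of polynomial size and constant depth $D=r+2$: form all $x_a$ and $x_ax_b$, then $p$, and then square $r$ times. Use the network of Proposition 3.3 with $T=0$, so that $\lambda=q_0^2$. By Lemma 3.2, an inverse polynomial $\varepsilon$ ensures $\delta\le\tau$ and $(q_0/\varepsilon)^{2^{D+2}}\in[\frac56,\frac76]$.

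Let $\Omega$ be the total strength of the links. The flow value $F$ lies in $[7\Omega,10\Omega]$. After rescaling to unit demand, all potential differences are at most $1$, and

$$q_o=\eta\,(P(x)+e),\qquad|e|\le\tau,\qquad\eta_0\le\eta\le2\eta_0,\qquad\eta_0:=\varepsilon^{2^{D+2}}/(12\Omega).$$

Take $N=\lceil(\eta_0\tau)^{-2}\rceil$ copies, a polynomial number. Identify $o^-$ of each copy with $o^+$ of the next. Each copy has balanced demand and is attached only at cut nodes, so its flow is unchanged.

In the first case, choosing a satisfying assignment in every copy gives $\Gamma\ge N\eta_0^2/4$. In the second case, $\Gamma\le2+16N\eta_0^2\tau^2\le18N\eta_0^2\tau^2$. The ratio $1/(72\tau^2)$ exceeds any given constant for large $r$. ∎

## 6. Algorithms for Few Cycles and for the Nominal Problem

Theorem 5.2 shows that bounding the number of uncertain pipes does not help, unless that number is zero. This section treats the latter case, after showing that bounding the number of cycles does help.

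### 6.1. A Fixed Number of Cycles

As in the treatment of bookings on one cycle [11], the problem is reduced to a fixed number of real variables. Here this is achieved by convex duality.

**Theorem 6.1.** *For every fixed $d$, robust feasibility is decidable in polynomial time on networks with $|A|-|V|+1=d$.*

*Proof.* Let $Z\in\{0,\pm1\}^{A\times d}$ be a fundamental cycle matrix. The flows meeting the demand are $q(y)=q^0+Zy$ with $y\in\mathbb R^d$. Fix nodes $u,v$, and let $M$ be $Z$ with the signed incidence vector of a $u$–$v$ path appended as a last column.

The flow $q(y)$ belongs to the state for $\phi$, with $\pi_u-\pi_v=z$, if and only if $M^{\mathsf T}\operatorname{diag}\big(f(q(y))\big)\phi=(0,z)$. For fixed $y$, the image of $\mathcal U$ under this linear map is convex and compact. By separation, it contains $(0,z)$ if and only if

$$\forall\xi\in\mathbb R^{d+1}:\quad\xi_{d+1}z\le\sum_a\ \max_{\phi_a\in\{\underline\phi_a,\overline\phi_a\}}\phi_a\,(M\xi)_a\,f(q_a(y)). \tag{6.1}$$

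The vectors $q(y)$ and $M\xi$ have $m^{O(d+1)}$ possible sign patterns, which can be listed in polynomial time [8]. For each pair of patterns, the right-hand side of (6.1) is a cubic polynomial.

The existence of $y$ and $z>\overline\pi_u-\underline\pi_v$ satisfying (6.1) is thus a sentence of polynomial length in $2d+2$ variables. Decide it by (F2) for all $u,v$. ∎

### 6.2. The Nominal Problem

Deciding (2.2) exactly requires doubly exponential accuracy. Newton's method alone does not guarantee this, since $E$ degenerates at tiny flows. The next proof combines an iterative refinement step, as in [1], with jumps between scales, in the spirit of [18].

**Lemma 6.2.** *For rational $\phi$, the flow $q^*$ of the state can be computed within $\delta=2^{-2^\kappa}$ by a number of arithmetic operations and comparisons that is polynomial in $\kappa$ and the input length.*

*Proof.* Scale the coefficients so that $1\le\phi_a\le\Phi$. Call $(q,\Delta)$ *certified* if $q$ meets the demand, $\Delta>0$, and $E(q)-E(q^*)\le\Delta^3$. A tree flow with $\Delta=2^{\mathrm{poly}}$ is certified.

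The first-order Taylor remainder of $|x|^3/3$ for a step $h$ is $2h^2\int_0^1(1-\theta)|x+\theta h|\,d\theta$. The integral is a norm of $(x,h)$. So the remainder lies between $c_0(|x|+|h|)h^2$ and $(|x|+|h|)h^2$ for an absolute constant $c_0>0$. Expanding $E$ at $q^*$ shows that $h^*=q^*-q$ satisfies

$$\sum_a\phi_a(|q_a|+|h^*_a|)(h_a^*)^2\le C\Delta^3,\qquad\text{and hence}\quad\|h^*\|\le C\Delta, \tag{6.2}$$

with an absolute integer $C\ge1$.

*Halving $\Delta$.* Choose $u_a$ as $\Delta$ times a power of two, with $\Delta^3\le\phi_au_a^3\le8\Delta^3$. Put $N(h)=\sum_a\phi_a(|q_a|+u_a)h_a^2$ and $M=144Cm$. By (6.2), $|h_a^*|\le C^{1/3}u_a$, so $N(h^*)\le9Cm\Delta^3=M\Delta^3/16$.

If $N(g)\le\Delta^3$, then $|g_a|\le u_a$, and therefore $E(q+g)\le E(q)+\nabla E(q)\cdot g+N(g)$.

Compute the circulation $h$ that minimizes $\nabla E(q)\cdot h+MN(h)$ by solving a linear system. It satisfies $\nabla E(q)\cdot h=-2MN(h)$. We have $N(h)\le\Delta^3$, since otherwise the positive multiple $g$ of $h$ with $N(g)=\Delta^3$ would lower $E$ by more than $\Delta^3$.

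Thus the step $q\leftarrow q+h$ does not increase $E$. If $E(q)-E(q^*)\ge\Delta^3/8$, then $\nabla E(q)\cdot h^*\le-\Delta^3/8$, and comparison with $h^*/M^2$ shows that the step lowers $E$ by at least $\Delta^3/(16M^2)$. After $16M^2$ steps, $(q,\Delta/2)$ is certified.

*Jumping to the next scale.* Put $\Lambda=56Cm^3\Phi^2$, $S=\{a:|q_a|\ge\Lambda\Delta\}$, and $Z=A\setminus S$. A jump is *allowed* if $|q_a|\le2C\Delta$ on $Z$. In that case $\tau:=\|q_Z^*\|\le3C\Delta$, where $\tau=0$ if $Z$ is empty.

Let $p^*$ be the state flow of the network with $Z$ contracted. Extend $h_S=p^*-q^*_S$ through a spanning forest of $Z$ to a circulation $h$, so that $\|h_Z\|\le m\|h_S\|$. The optimality conditions for $p^*$ and $q^*$ give

$$\tfrac12\|h_S\|^3\le\sum_{a\in S}\phi_a\big(f(p_a^*)-f(q_a^*)\big)h_a=\sum_{a\in Z}\phi_af(q_a^*)h_a\le m^2\Phi\tau^2\|h_S\| .$$

Hence $\|p^*-q_S^*\|\le2m\Phi\tau$ and $\|q_S-p^*\|\le\Lambda\Delta/(8m)$.

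Run Newton's method on the contracted network, starting from $q_S$. As long as the error $e=p-p^*$ of the iterate has norm at most $\Lambda\Delta/(8m)$, we have $|p_a|\ge\Lambda\Delta/2$, and $p_a$ has the sign of $p_a^*$. The next error is then the projection of $\big(e_a^2/(2p_a)\big)_a$ onto the circulations, orthogonal for the resistances $2\phi_a|p_a|$.

This projection maps the unit vector of an arc to itself minus the unit electrical flow between the ends of that arc. Its entries thus lie in $[-1,1]$. So the quantity $m\|e\|/(\Lambda\Delta)$, initially at most $\frac18$, drops to at most its square in each step. After polynomially many steps, $\|p-p^*\|\le\delta$ and $E_S(p)\le E_S(p^*)+\delta^3$, where $E_S$ is the part of $E$ on $S$.

Extend $p$ through the forest to a flow $q'$ meeting the demand. Comparison with $q^*$ across the cut of each forest arc gives $\|q_Z'\|\le m\tau+m(2m\Phi\tau+\delta)$. Since $E_S(p^*)\le E(q^*)$, the pair $(q',\Delta')$ is certified for

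$$\Delta':=\delta+m\Phi\|q_Z'\|\le\Lambda\max(\tau,\delta).$$

Adopt this pair if $\Delta'<\Delta$.

*Counting rounds.* A round consists of a jump, if allowed, followed by halvings that reduce $\Delta$ by a factor of at least $4\Lambda^2$. Call an arc *resolved* if $|q_a^*|>2\Lambda\Delta$. Resolved arcs stay resolved.

If the jump is not allowed, some arc has $C\Delta<|q_a^*|<2\Lambda\Delta$, and the round resolves it. If the jump is allowed, the round ends with $\Delta\le\max(\tau,\delta)/(4\Lambda)$. Then either an arc attaining $\tau$ is newly resolved, or $C\Delta\le\delta$. After $m+1$ rounds, (6.2) gives $\|q-q^*\|\le\delta$. ∎

**Theorem 6.3.** *Feasibility of a passive gas network without uncertain pipes is polynomial-time Turing equivalent to PosSLP.*

*Proof.* Given a circuit for an integer $N$, apply Theorem 3.4 to $P=2N-1$ with $n=\kappa=0$, and then Lemma 2.1. The network is feasible if and only if $N>0$.

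Conversely, by (F1), each slack in (2.2) is either zero or at least $2^{-2^{\mathrm{poly}}}$ in absolute value. Potential differences are signed sums of the terms $\phi_af(q_a^*)$ along paths. Lemma 6.2 with polynomially large $\kappa$ therefore determines the signs of all slacks. Now apply (F4). ∎

## 7. Concluding Remarks

Uniqueness of the flow, convexity of the nominal problem and a box as uncertainty set do not make robust gas transport easier than general polynomial optimization. The problem is $\forall\mathbb R$-complete, and each further stage makes it complete for the next level of the real polynomial hierarchy. This justifies the use of general polynomial methods in [4]. It also places robust feasibility in PSPACE [6]. Few cycles make the problem tractable, whereas planarity, a single entry and exit, or a single uncertain pipe do not, unless $\mathrm P=\mathrm{NP}$.

The exact hardness results rely on margins far below physical accuracy, while Theorem 5.4 gives hardness with arbitrarily large constant gaps. All constructions use certain pipes, which the model of [4] permits. The two restrictions in Theorem 5.1 are obtained separately.

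Three questions remain open. The first is whether the problem stays $\forall\mathbb R$-complete when every pipe has the interval $[1,c]$. The second is the exact complexity for one uncertain pipe. The third is whether $\Gamma$ can be approximated within a constant factor on planar networks.
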